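# Exact penalty functions for linear bilevel multiobjective programming problems without compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimistic linear bilevel problem with several objectives at both levels and with coupling constraints at the upper level. Lv and Wan showed that the lower level duality gap is an exact penalty on a compact constraint region. On an unbounded region with coupling constraints, exactness can fail for every penalty factor. We repair this by adding the duality gap of a second, scaled copy of the variables. The penalized problem remains bilinear with disjoint constraints. Assuming only that the bilevel problem is feasible, we prove that all large factors reproduce its Pareto and weakly Pareto optimal solutions. For integer data and an explicit scaling, every factor above $L\Delta^2$ suffices, where $L$ is the norm of the upper level objective and $\Delta$ is the largest minor of a data matrix. This bound is best possible for every $\Delta\ge2$. For problems having a Pareto optimal solution, we also characterize when the unmodified gap reproduces both solution sets. Among such problems, deciding this is coNP-complete for one upper level objective, $\Delta_2^p$-complete for two, and $\Pi_2^p$-complete for three or more.

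**Keywords:** linear bilevel multiobjective programming; duality gap; exact penalty function; error bound; Pareto optimal solution

## 1 Introduction

In bilevel programming, some variables of one optimization problem must solve a second one [1]. When the decision makers have conflicting objectives, a whole Pareto set takes the place of a single optimum [2], and a single level reformulation should preserve all of it.

The duality gap is the classical penalty for linear problems with one objective at each level. White and Anandalingam [3] prove its exactness under boundedness assumptions, which Campêlo *et al.* [4] weaken. Ye and Zhu [5] establish the related partial calmness property. Ankhili and Mansouri [6] allow several objectives at the lower level. Deng and Yang [7] study error bounds for multiobjective linear programs, and Lafhim and Zemkoho [8] obtain parametric versions under additional boundedness or positivity hypotheses.

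For the linear bilevel multiobjective programming (LBMP) problem, Lv and Wan [9, Theorems 3.3 and 3.4] give the following result. If the constraint region is nonempty and compact and the penalty factor is large, then each Pareto optimal solution of the penalized problem has zero gap and is Pareto optimal for the bilevel problem. No value of the factor is given. Their model has no coupling constraints, that is, upper level constraints involving the lower level variables, although two of their examples do.

Coupling constraints on an unbounded region are a real obstacle. Henke *et al.* [10] penalize such constraints in the scalar case. Sugishita and Carvalho [11] show that the resulting problem can be unbounded for every factor even though the original one is solvable, and they add boundedness of the penalized problem as a hypothesis. Jiao *et al.* [12] characterize exactness on unbounded sets for scalar objectives. Gowda [13] and Dolgopolik [14] characterize global error bounds for piecewise affine functions through their behavior at infinity. Related complexity results for scalar objectives appear in [15–17].

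In this paper we strengthen the theorem of [9] in three ways. Exactness will always mean that both the Pareto and the weakly Pareto optimal sets are reproduced.

1. We construct a bilinear penalty that is exact for every feasible LBMP problem (Theorem 3.2). For integer data we determine the best possible factor in terms of minors. Without coupling constraints the penalty of [9] already suffices, with a smaller sharp factor (Theorem 3.3).
2. For problems having a weakly Pareto optimal solution, we give a necessary and sufficient condition for exactness of the penalty of [9] (Theorem 3.4).
3. We determine the complexity of this condition, among problems having a Pareto optimal solution, for every number of upper level objectives (Theorem 3.5). We also show that the least factor of a given instance is $\Pi_2^p$-hard to approximate, even with two objectives and a compact region (Theorem 3.6).

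Our strategy is as follows. The gap fails to be exact only because of dual vertices that are complementary to no point of the constraint region. Multiplying a residual by a function of the norm is a classical way to make an error bound global [18], but it would destroy bilinearity. We instead evaluate the gap, with the same dual variables, on a scaled copy of the region, of the kind used in disjunctive programming [19]. The added term vanishes at the useful dual vertices and grows linearly at all others.

Section 2 sets up the model and the two penalized problems. Section 3 contains the theorems, Section 4 gives an algorithm and the examples proving sharpness, and Section 5 concludes.

## 2 Linear bilevel multiobjective programming problem and penalized problems

We consider the problem

$$
\max_{(x,y)\ge0}\ Cx+C'y\qquad\text{s.t.}\quad B_1x+B_2y\le g,\quad y\in S(x),\tag{1}
$$

where $S(x)$ is the solution set of the lower level problem

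$$
\max\ Dy\qquad\text{s.t.}\quad y\in Y(x)=\{y\ge0\mid A_1x+A_2y\le b\}.
$$

Here $x\in R^n$ and $y\in R^m$. The upper level has $q$ objectives and the lower level has $l$. We write $z=(x,y)$, $F=(C\ \ C')$, $A=(A_1\ \ A_2)$ and $B=(B_1\ \ B_2)$. The constraint region and the feasible set are

$$
Z=\{z\ge0\mid Az\le b,\ Bz\le g\},\qquad \Gamma=\{z\in Z\mid y\in S(x)\}.
$$

Vector inequalities, strict or not, hold in every component, and $e$ is a vector of ones. Norms and distances refer to the maximum norm unless marked otherwise. Thus $L=\|F\|$ is the largest absolute row sum of $F$.

**Definition 2.1** A feasible point of a vector maximization problem with value $v$ is *Pareto optimal* if no feasible value $v'$ satisfies $v'\ge v$ and $v'\ne v$. It is *weakly Pareto optimal* if no feasible value satisfies $v'>v$.

We treat two meanings of $S(x)$ together.

- If $S(x)$ is the weakly Pareto optimal set, let $\Omega=\{\lambda\in R^l_+\mid e^T\lambda=1\}$. This is the weight set used in [9].
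- If $S(x)$ is the Pareto optimal set, let $\Omega=\{\lambda\in R^l\mid\lambda\ge e\}$.

In both cases, the scalarization theorems of linear multiobjective programming [20] state that $y\in S(x)$ if and only if $y$ maximizes $\lambda^TDy$ over $Y(x)$ for some $\lambda\in\Omega$.

Let $W=\{u=(\lambda,w)\mid\lambda\in\Omega,\ w\ge0,\ A_2^Tw\ge D^T\lambda\}$, and let $W_v$ be its set of vertices. The duality gap

$$
\pi(z,u)=w^T(b-A_1x)-\lambda^TDy=w^T(b-Az)+(A_2^Tw-D^T\lambda)^Ty
$$

is nonnegative on $Z\times W$. For $K>0$, the penalized problem of [9] is

$$
P(K):\qquad\max\ Fz-K\pi(z,u)e\qquad\text{s.t.}\quad z\in Z,\ u\in W.
$$

To define the new problem, fix $\rho>0$ and put

$$
t(z)=\rho+e^Tz,\qquad
\hat Z=\{(z,\hat z)\mid z\in Z,\ \hat z\ge0,\ A\hat z\le t(z)b,\ B\hat z\le t(z)g\},
$$

$$
\hat\pi(z,\hat z,u)=\pi(z,u)+w^T\big(t(z)b-A_1\hat x\big)-\lambda^TD\hat y,
$$

where $\hat z=(\hat x,\hat y)$. The new penalized problem is

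$$
\hat P(K):\qquad\max\ Fz-K\hat\pi(z,\hat z,u)e\qquad\text{s.t.}\quad(z,\hat z)\in\hat Z,\ u\in W.
$$

Since $t$ is affine, $\hat Z$ is a polyhedron, and $\hat\pi$ is affine in $(z,\hat z)$ and linear in $u$. So $\hat P(K)$ has the same bilinear form as $P(K)$, with $n+m$ more variables.

When $Z$ and $W$ are nonempty, define

$$
\delta(u)=\min_{z\in Z}\pi(z,u),\qquad Z(u)=\{z\in Z\mid\pi(z,u)=0\}.
$$

We call $u\in W_v$ *consistent* if $\delta(u)=0$. In that case $Z(u)$ is a nonempty face of $Z$. For $z\in Z$, let $p(z)$ and $\hat p(z)$ be the infima of $\pi$ and $\hat\pi$ over the remaining variables.

**Proposition 2.1** *Let $Z$ and $W$ be nonempty. Both infima are attained, and*

$$
p(z)=\min_{u\in W_v}\pi(z,u),\qquad
\hat p(z)=\min_{u\in W_v}\{\pi(z,u)+t(z)\delta(u)\}.\tag{2}
$$

*Both functions vanish exactly on $\Gamma$, and $\Gamma$ is the union of the faces $Z(u)$ over the consistent vertices $u$.*

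*Proof* The polyhedron $W$ contains no line, and both penalties are linear and nonnegative in $u\in W$. Their minima over $u$ are therefore attained in $W_v$. For $z\in Z$, we have $(z,\hat z)\in\hat Z$ if and only if $\hat z/t(z)\in Z$, and

$$
\hat\pi(z,\hat z,u)=\pi(z,u)+t(z)\,\pi(\hat z/t(z),u).
$$

This gives (2). By scalarization and linear programming duality, $z\in\Gamma$ if and only if $p(z)=0$. Finally, $\pi(z,u)=0$ implies $\delta(u)=0$, so $p$ and $\hat p$ have the same zeros. □

**Definition 2.2** A penalized problem is *exact* if its Pareto optimal solutions are precisely its feasible points with zero penalty whose $z$-part is Pareto optimal for (1), and the same holds for weakly Pareto optimal solutions.

The next statement is a form of the exact penalty principle; see [21].

**Proposition 2.2** *Consider $P(K)$ or $\hat P(K)$. Suppose that, for each feasible point with positive penalty and value $v$, some $z'\in\Gamma$ satisfies $Fz'>v$. Then the problem is exact.*

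*Proof* The points with zero penalty project onto $\Gamma$ and have value $Fz$. By hypothesis, no other point is weakly Pareto optimal. Moreover, every value of the penalized problem is at most $Fz'$ for some $z'\in\Gamma$. Hence a point with zero penalty is dominated, or strictly dominated, in the penalized problem if and only if its $z$-part is so in (1). □

## 3 Main results

Pareto optimal solutions need not be vertices, so we base the analysis on error bounds. We say that (1) has *integer data* if $A,B,D,b,g$ are integer. In that case $\Delta\ge1$ denotes the largest absolute value of a minor of

$$
M=\begin{pmatrix}A_1&A_2&0\\ B_1&B_2&0\\ 0&D&e\end{pmatrix}.
$$

Appending unit rows or columns, or changing the signs of rows or columns, does not change this number. Let $\beta\ge1$ bound the norms of the vertices of $Z$. For integer data, Cramer's rule allows

$$
\beta=\Delta\max\{1,\|b\|_1+\|g\|_1\}.
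$$

The symbols $Z_0$, $\pi_0$, $Z_0(u)$ and $\Gamma_0$ refer to problem (1) with $b=0$ and $g=0$. Thus $\pi(z+r,u)=\pi(z,u)+\pi_0(r,u)$. The sets $Z_0$ and $Z_0(u)$ are the recession cones of $Z$ and $Z(u)$ whenever the latter are nonempty.

We start with a version of Hoffman's bound [22]. The proof uses the decomposition technique of Cook *et al.* [23].

**Lemma 3.1** *Let $G$ have full column rank, and let $c^T\xi$ attain its maximum $\gamma$ on $Q=\{\xi\mid G\xi\le h\}$. There is $\kappa$, depending only on $G$ and $c$, such that for every $\xi\in Q$ some maximizer $\xi'$ satisfies*

$$
\|\xi'-\xi\|\le\kappa(\gamma-c^T\xi).
$$

*If $G$ and $c$ are integer, the largest absolute value of a minor of $G$ can serve as $\kappa$.*

*Proof* Let $\xi^*$ be a maximizer. Consider the cone of vectors $d$ with $G_id\ge0$ for the rows satisfying $G_i(\xi^*-\xi)\ge0$, and $G_id\le0$ for the other rows. It is pointed and contains $\xi^*-\xi$. Hence $\xi^*-\xi=\sum_j\alpha_jd^j$, where $\alpha_j\ge0$ and the $d^j$ generate extreme rays. Each $d^j$ spans the kernel of a set of independent rows of $G$. We may therefore take it, up to sign, to be the vector of signed maximal minors of those rows. There are finitely many such vectors.

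Put $J=\{j\mid c^Td^j>0\}$ and $\xi'=\xi+\sum_{j\in J}\alpha_jd^j$. Each $G_i\xi'$ lies between $G_i\xi$ and $G_i\xi^*$, so $\xi'\in Q$. Also $c^T\xi'\ge c^T\xi^*$, so $\xi'$ is a maximizer and

$$
\gamma-c^T\xi=\sum_{j\in J}\alpha_jc^Td^j.
$$

It suffices to let $\kappa$ bound the finitely many possible ratios $\|d^j\|/c^Td^j$ with $c^Td^j>0$. In the integer case these denominators are at least one. □

**Lemma 3.2** *Let $Z$ and $W$ be nonempty. There is $\tau>0$ such that the following hold for every $u\in W_v$.*

- (i) *If $u$ is consistent, then $\operatorname{dist}(z,Z(u))\le\tau\pi(z,u)$ for all $z\in Z$.*
- (ii) *If $u$ is not consistent, then $\delta(u)\ge1/\tau$.*
- (iii) *$\operatorname{dist}(r,Z_0(u))\le\tau\pi_0(r,u)$ for all $r\in Z_0$.*

*For integer data one can take $\tau=\Delta^2$.*

*Proof* Apply Lemma 3.1 to the minimization of $\pi(\cdot,u)$ on $Z$ and of $\pi_0(\cdot,u)$ on $Z_0$. Since $W_v$ is finite, a common $\tau$ exists for (i)–(iii).

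Now let the data be integer. Depending on $\Omega$, the vertex $u$ comes from a basic nonnegative solution of

$$
A_2^Tw-D^T\lambda-s=0,\quad e^T\lambda=1,
$$

or of

$$
A_2^Tw-D^T\lambda'-s=D^Te,\quad\text{where }\lambda=e+\lambda'.
$$

Up to unit columns and signs of rows and columns, each coefficient matrix is a transposed submatrix of $M$. Hence $Nu$ is integer for some integer $N$ with $1\le N\le\Delta$. Lemma 3.1, applied with the integer objective $N(w^TA_1x+\lambda^TDy)$, gives (i) and (iii) with the constant $N\Delta\le\Delta^2$.

For (ii), the minimum $\delta(u)$ is attained at a vertex $\zeta$ of $Z$. The vector $N'\zeta$ is integer for some integer $N'$ with $1\le N'\le\Delta$. So $NN'\delta(u)$ is a positive integer, and $\delta(u)\ge\Delta^{-2}$. □

We can now show that the new penalty is equivalent, on all of $Z$, to the distance from the feasible set. If $\Gamma\ne\emptyset$, put $\nu=\min\{\|z\|\mid z\in\Gamma\}$. Since $\Gamma$ contains a vertex of $Z$, we have $\nu\le\beta$.

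**Theorem 3.1** *Let $\Gamma\ne\emptyset$. There is $\tau'>0$ such that*

$$
\tau'\hat p(z)\le\operatorname{dist}(z,\Gamma)\le\tau\max\{1,\nu/\rho\}\,\hat p(z)\qquad\text{for all }z\in Z.\tag{3}
$$

*Proof* By (2), $\hat p$ is a minimum of finitely many affine functions. It is therefore Lipschitz, and it vanishes on $\Gamma$. This gives the first inequality.

Let $u\in W_v$ attain $\hat p(z)$ in (2). If $u$ is consistent, the second inequality follows from Lemma 3.2(i). Otherwise Lemma 3.2(ii) gives $t(z)\le\tau\hat p(z)$. Choosing $z^0\in\Gamma$ of norm $\nu$, we obtain

$$
\operatorname{dist}(z,\Gamma)\le\|z-z^0\|\le\nu+e^Tz\le\max\{1,\nu/\rho\}\,t(z),
$$

and (3) follows. □

This yields the main theorem.

**Theorem 3.2** *Let problem (1) be feasible. Then $\hat P(K)$ is exact for every $K>L\tau\max\{1,\nu/\rho\}$. In particular, if the data are integer and $\rho\ge\nu$, for instance $\rho=\beta$, then $\hat P(K)$ is exact for every*

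$$
K>L\Delta^2.
$$

*For each integer $\Delta\ge2$ there is such an instance, with $L=1$, for which no $K\le L\Delta^2$ is exact.*

*Proof* Let $(z,\hat z,u)$ be feasible with penalty $\hat\pi>0$, and let $z'$ be a point of $\Gamma$ nearest to $z$. By (3) and $\hat p(z)\le\hat\pi$,

$$
Fz'\ge Fz-L\|z-z'\|e\ge Fz-L\tau\max\{1,\nu/\rho\}\hat\pi e>Fz-K\hat\pi e.
$$

Proposition 2.2 gives exactness. The last assertion is proved in Example 2. □

For the model of [9], the second copy is unnecessary and the factor is smaller. The qualitative part of the next theorem is a Hoffman-type argument in the line of [5, 7, 8].

**Theorem 3.3** *Let $B_2=0$ and $\Gamma\neq\emptyset$. Then $\hat p=p$ on $Z$, and $P(K)$ is exact for all $K>\kappa\|C'\|$, where $\kappa$ depends only on $A_2$ and $D$. If these two matrices are integer, one can take for $\kappa$ the largest absolute value $\Delta_0$ of a minor of*

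$$
\begin{pmatrix}A_2&0\\ D&e\end{pmatrix}.
$$

*This bound is best possible for every $\Delta_0\ge1$.*

*Proof* Let $z=(x,y)\in Z$, and let $u=(\lambda,w)\in W_v$ attain $p(z)$. Then $w$ solves the dual of $\max\{\lambda^TDy'\mid y'\in Y(x)\}$. A primal solution $y'$ satisfies $\pi((x,y'),u)=0$, and $(x,y')\in Z$ because $B_2=0$. So $u$ is consistent and $\hat p(z)=p(z)$.

For the two choices of $\Omega$, linear programming duality gives, respectively,

$$
p(z)=\max\{\theta\mid y'\in Y(x),\ Dy'\ge Dy+\theta e\},
$$

$$
p(z)=\max\{e^TD(y'-y)\mid y'\in Y(x),\ Dy'\ge Dy\}.
$$

In either program every optimal $y'$ belongs to $S(x)$, since otherwise the objective could be increased. Apply Lemma 3.1 at the feasible point $(y',\theta)=(y,0)$, respectively $y'=y$. We obtain $y'\in S(x)$ with $\|y'-y\|\le\kappa p(z)$, where $\kappa=\Delta_0$ is admissible in the integer case. Then $z'=(x,y')\in\Gamma$ and $Fz'\ge Fz-\kappa\|C'\|p(z)e$. Proposition 2.2 gives exactness, and Example 3 gives sharpness. □

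We next determine when $P(K)$ is exact in the presence of coupling constraints. Let $\Gamma\ne\emptyset$, and let $\Gamma_\infty$ be the set of vectors $r$ for which some $z$ satisfies $z+sr\in\Gamma$ for all $s\ge0$. If finitely many polyhedra cover a half-line, its direction lies in the recession cone of one of them. Proposition 2.1 therefore gives

$$
\Gamma_\infty=\bigcup_{u\text{ consistent}}Z_0(u)\ \subseteq\ \bigcup_{u\in W_v}Z_0(u)=\Gamma_0.\tag{4}
$$

Consider the following condition.

**(R)** For every $r\in\Gamma_0$ there is $r'\in\Gamma_\infty$ with $Fr'\ge Fr$.

Equality in (4) is the type of condition by which Gowda [13] characterizes global error bounds. Condition (R) is weaker, because it compares the two cones only through the order on objective values. It holds trivially when $Z$ is compact, since then $\Gamma_0=\{0\}$.

**Theorem 3.4** *Let problem (1) have a weakly Pareto optimal solution. The following are equivalent.*

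- (a) *$P(K)$ is exact for some $K>0$.*
- (b) *For some $K>0$, $P(K)$ has weakly Pareto optimal solutions, and all of them have zero gap.*
- (c) *Condition (R) holds.*
- (d) *$P(K)$ is exact for every $K>L\tau\beta$.*

*Proof* The implications (d) ⇒ (a) ⇒ (b) are immediate.

(b) ⇒ (c). Put

$$
U=\{Fz-K\pi(z,u)e\mid z\in Z,\ u\in W\}-R^q_+.
$$

By (2), restricting $u$ to $W_v$ does not change $U$. So $U$ is a finite union of polyhedra and is closed.

Fix $v\in U$. The set of $\theta\ge0$ with $v+\theta e\in U$ is bounded, because no point of $U$ strictly exceeds a weakly Pareto optimal value. Let $\theta$ be its largest element, and choose $(z,u)$ with value at least $v+\theta e$. By maximality of $\theta$, this point is weakly Pareto optimal. It has zero gap, so $z\in\Gamma$ and $v\le Fz$. We have shown that

$$
U\subseteq\bigcup_{u'\text{ consistent}}\big(FZ(u')-R^q_+\big).\tag{5}
$$

Now let $r\in Z_0(u)$ with $u\in W_v$, and take any $z\in Z$. For $s\ge0$, the point $(z+sr,u)$ has value $Fz-K\pi(z,u)e+sFr$, which lies in $U$. By (5), $Fr$ lies in the recession cone of one of the polyhedra on the right. That cone is $FZ_0(u')-R^q_+$, so (R) holds by (4).

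(c) ⇒ (d). By Proposition 2.2, it suffices to find for each $z\in Z$ a point $z'\in\Gamma$ with

$$
Fz-Fz'\le L\tau\beta\,p(z)e.\tag{6}
$$

Let $u\in W_v$ attain $p(z)$. If $u$ is consistent, (6) follows from Lemma 3.2(i) and $\beta\ge1$.

Otherwise write $z=\zeta+r$, where $\zeta$ is a convex combination of vertices of $Z$ and $r\in Z_0$. By Lemma 3.2(iii), some $r^1\in Z_0(u)$ satisfies $\|r-r^1\|\le\tau\pi_0(r,u)$. By (R), there are a consistent $u'$ and $r'\in Z_0(u')$ with $Fr'\ge Fr^1$. Let $\zeta'$ be a vertex of the face $Z(u')$, and put $z'=\zeta'+r'\in\Gamma$.

Both $\zeta$ and $\zeta'$ lie in $[0,\beta]^{n+m}$, and $\tau\pi(\zeta,u)\ge1$ by Lemma 3.2(ii). Therefore

$$
\begin{aligned}
Fz-Fz'&\le F(\zeta-\zeta')+F(r-r^1)\le L\big(\beta+\tau\pi_0(r,u)\big)e\\
&\le L\tau\beta\big(\pi(\zeta,u)+\pi_0(r,u)\big)e.
\end{aligned}
$$

The last bracket equals $p(z)$, which proves (6). □

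**Remark 3.1** Suppose in addition that no $r\in\Gamma_0$ has $Fr\ge0$ and $Fr\ne0$. Then (R) is necessary even for the conclusion of [9], namely that Pareto optimal solutions of $P(K)$ have zero gap for all large $K$. Indeed, let $K\ge L\tau$. By Lemma 3.2(iii), every recession direction of the polyhedra forming $U$ is at most $Fr^1$ for some $r^1\in\Gamma_0$. Hence $U\cap(v+R^q_+)$ is compact for each $v\in U$. Maximizing the sum of the coordinates on this set gives a Pareto optimal value at least $v$, and (5) follows as before.

The difficulty of checking (R) depends on the number of upper level objectives. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$.

**Theorem 3.5** *Consider instances of (1) with integer data and integer $F$, promised to have a Pareto optimal solution. Deciding whether $P(K)$ is exact for some $K$ is coNP-complete for $q=1$, $\Delta_2^p$-complete for $q=2$, and $\Pi_2^p$-complete for each $q\ge3$. Hardness holds already for $l=1$.*

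*Proof* By Theorem 3.4, the task is to decide (R). Vertices of $W$ have polynomial encoding size. Whether a given vector is a vertex, and whether it is consistent, can be tested in polynomial time.

*Membership for $q=1$.* Since (1) has an optimal solution, $Fr\le0$ on $\Gamma_\infty$. Also $0\in\Gamma_\infty$. So (R) fails exactly when some $u\in W_v$ makes the linear system $r\in Z_0(u)$, $Fr\ge1$ solvable. This is an NP property.

*Membership for $q=2$.* Condition (R) says that $F\Gamma_\infty-R^2_+$ and $F\Gamma_0-R^2_+$ coincide. Each is a closed cone $V$ with $V-R_+^2=V$. Such a cone is determined by whether $(1,1)\in V$ and by the two numbers

$$
\sup\{s\ge0\mid(s,-1)\in V\},\qquad\sup\{s\ge0\mid(-1,s)\in V\}.
$$

By (4), membership of a rational vector in $V$ is an NP property. Each supremum is the largest value in a finite family of linear programs of polynomial size. It is thus infinite or a rational of polynomial size, and binary search with an NP oracle finds it.

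*Membership for $q\ge3$.* For consistent $u'$, let

$$
V(u')=\{r\mid Fr\le Fr'\text{ for some }r'\in Z_0(u')\}.
$$

By Farkas' lemma and Cramer's rule, this cone is described by inequalities $f^Tr\le0$, each of polynomial size. Suppose (R) fails at some $r\in Z_0(u)$. For every consistent $u'$, choose an inequality $f_{u'}^Tr\le0$ that $r$ violates. After scaling $r$, we see that the pointed polyhedron

$$
\{r\in Z_0(u)\mid f_{u'}^Tr\ge1\text{ for all consistent }u'\}
$$

is nonempty. A vertex of it is determined by $n+m$ of its constraints and so has polynomial size. Hence (R) fails exactly when there exist $u\in W_v$ and $r\in Z_0(u)$ of polynomial size such that $r\notin V(u')$ for all consistent $u'$. This is a $\Sigma_2^p$ property.

*Hardness.* We homogenize the usual bilevel encoding of binary variables [24]. Let $\Phi$ be a formula in conjunctive normal form in the variables $\xi=(a,a')$, where $a$ has $k\ge1$ components. Put $\langle a\rangle=\sum_{i=1}^k2^{i-1}a_i$, and let $E$ be the set of values $\langle a\rangle$ over the satisfying assignments.

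The upper level variables include $\xi\ge0$ and a scalar $\sigma\ge0$. Represent the literals by $\xi_j$ and $\sigma-\xi_j$. The upper level constraints require $y\le0$ and that the literals of each clause sum to at least $\sigma$. The lower level maximizes $e^Ty$ subject to

$$
y_j\le\xi_j,\quad y_j\le\sigma-\xi_j\quad(j\ge1),\qquad y_0\le\chi,\quad y_0\le1.
$$

Here $\chi$ is a linear form in $x$, chosen below, whose nonnegativity follows from the other constraints.

The only nonzero right-hand side occurs in $y_0\le1$. Consequently $\Gamma_0$ consists of the points of $Z_0$ at which either $\sigma=0$ and $\xi=0$, or $\xi/\sigma$ is a satisfying assignment. Moreover, $\Gamma=\Gamma_0\cap\{\chi=0\}$. This is a closed cone, so $\Gamma_\infty=\Gamma$.

For $q=1$, take $Fz=\chi=\sigma$. Then $\Gamma=\{0\}$, and (R) holds exactly when $\Phi$ is unsatisfiable.

For $q=2$, we use Krentel's theorem [25]: it is $\Delta_2^p$-complete to decide whether the largest satisfying assignment of a Boolean formula, read as a binary number, is odd. We may add the zero assignment as a solution and pass to conjunctive normal form with auxiliary variables $a'$. So it is $\Delta_2^p$-hard to decide whether $\max E$ is odd, with $E\ne\emptyset$. Take

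$$
Fz=(\sigma+\langle a\rangle,\ -\sigma),\qquad\chi=\sigma-a_1.
$$

The origin is Pareto optimal, as it is the only feasible point with $\sigma=0$. The set $F\Gamma_0$ consists of the rays through $(1+j,-1)$ for $j\in E$. The set $F\Gamma_\infty$ consists of the origin and those rays with $j$ odd. Thus (R) holds exactly when $\max E$ is odd.

For $q=3$, we use the fact that deciding $\forall a\,\exists a'\,\Phi(a,a')$ is $\Pi_2^p$-complete [26]. Add upper level variables $s,\eta_1,\eta_2\ge0$ with $s\le\sigma$. Put $T=s+\langle a\rangle$, so that $0\le T\le2^k\sigma$, and take

$$
Fz=(T+\eta_1,\ \ 2^k\sigma-T+\eta_2,\ \ -2^k\sigma-\eta_1-\eta_2),\qquad\chi=\eta_1+\eta_2.
$$

The three objectives sum to zero. So every feasible point is Pareto optimal, and (R) means $F\Gamma_0=F\Gamma_\infty$. With $I=\bigcup_{j\in E}[j,j+1]$, we have

$$
F\Gamma_0=\{(v_1,v_2,-v_1-v_2)\mid v_1,v_2\ge0\},
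$$

$$
F\Gamma_\infty=\{0\}\cup\{\sigma(\theta,\,2^k-\theta,\,-2^k)\mid\sigma>0,\ \theta\in I\}.
$$

These sets agree exactly when $I=[0,2^k]$, that is, when the quantified formula is true. For $q>3$, repeat one objective. □

The case $q=1$ is in essence the known NP-completeness of unboundedness for linear bilevel problems; see [17]. Our last result shows that the worst case bounds above cannot be replaced by an efficient approximation of the least factor of each instance, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.6** *For integer instances with $q=2$, $l=1$, $B_2=0$ and $Z$ nonempty and compact, it is $\Pi_2^p$-hard to distinguish the case where $P(K)$ is exact for all $K>0$ from the case where it is exact for no $K<1$.*

*Proof* Let $\Phi$, $E$, $T$ and $I$ be as in the case $q=3$ above, with $\sigma=1$. The upper level variables are $\xi$, $s$ and one more coordinate $\xi_0$, all in $[0,1]$. For each clause, with literal sum $\Sigma$, impose

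$$
\Sigma+2\xi_0\ge1,\qquad\Sigma+2(1-\xi_0)\ge1.
$$

These enforce the clause when $\xi_0\in\{0,1\}$ and are redundant when $\xi_0=1/2$. The lower level maximizes $e^Ty$ subject to $y_j\le\xi_j$ and $y_j\le1-\xi_j$ for all $j\ge0$. Its value is $\varphi(x)=\sum_j\min\{\xi_j,1-\xi_j\}$, and $p(z)=\varphi(x)-e^Ty$. Take

$$
Fz=(T,-T)-2(e^Ty)e.
$$

The points with $\varphi(x)=0$ are feasible, and their values are exactly $(\theta,-\theta)$ for $\theta\in I$.

If $\forall a\,\exists a'\,\Phi$ is true, then $I=[0,2^k]$. Every point with positive gap has penalized value strictly below the feasible value $(T,-T)$. By Proposition 2.2, every $K>0$ is exact.

Otherwise choose an integer $j\in[0,2^k-1]\setminus E$, put $\theta=j+1/2$, and let $K<1$. Take binary $a$ with $\langle a\rangle=j$, together with $a'=0$, $\xi_0=s=1/2$ and $y=0$. With a best $u$, this point has value $(\theta,-\theta)-(K/2)e$. By compactness of $Z$ and continuity of $p$, some Pareto optimal solution of $P(K)$ has at least this value.

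Suppose that solution has zero gap. Its value is then $(T,-T)-2\varphi(x)e$. Replacing $y$ by $0$ and minimizing over $u$ gives the value $(T,-T)-K\varphi(x)e$, so Pareto optimality forces $\varphi(x)=0$. Hence $T\in I$ and $|T-\theta|\le K/2<1/2$, which contradicts $j\notin E$. So $P(K)$ is not exact. □

## 4 Algorithm and numerical examples

By Theorem 3.2, the whole Pareto set of a feasible problem (1) can be obtained from one problem $\hat P(K)$. Suppose now that the data are integer and that weights $\mu>0$ with $e^T\mu=1$ are given for the upper level. The following procedure needs no prior knowledge of feasibility or boundedness.

**Algorithm**

Step 0. If $Z$ or $W$ is empty, stop: (1) is infeasible. Otherwise let $\bar\Delta$ be the product of the Euclidean lengths of the nonzero columns of $M$, rounded up. Set $\rho=\bar\Delta\max\{1,\|b\|_1+\|g\|_1\}$ and $K=L\bar\Delta^2+1$.

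Step 1. Solve to global optimality

$$
\max\ \mu^TFz-K\hat\pi(z,\hat z,u)\qquad\text{s.t.}\quad(z,\hat z)\in\hat Z,\ u\in W.\tag{7}
$$

Step 2.

1. If (7) is unbounded, then $\mu^TFz$ is unbounded above on $\Gamma$.
2. If the solution has $\hat\pi>0$, then (1) is infeasible.
3. If the solution has $\hat\pi=0$, then $z$ maximizes $\mu^TFz$ on $\Gamma$ and is Pareto optimal for (1).

**Theorem 4.1** *For integer data, problem (7), if reached, is either unbounded or has an optimal solution, and all conclusions of the algorithm are correct.*

*Proof* A feasible point of (1) yields points of both $Z$ and $W$, which justifies Step 0. Hadamard's inequality gives $\bar\Delta\ge\Delta$. Restricting $u$ to $W_v$ turns (7) into finitely many linear programs, so a finite supremum is attained.

If $\Gamma=\emptyset$, no vertex is consistent. Then (2) and Lemma 3.2(ii) give $\hat\pi\ge t(z)/\Delta^2>0$. The objective is at most $L\|z\|-Kt(z)/\Delta^2<0$, so the second outcome occurs.

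If $\Gamma\ne\emptyset$, the proof of Theorem 3.2 shows that each point with positive penalty is strictly worse than one with zero penalty. Thus (7) has the same supremum as $\mu^TFz$ on $\Gamma$, and the first or third outcome occurs. A maximizer of a positively weighted sum is Pareto optimal. □

The following examples can be checked by hand. The first shows why a new penalty is needed.

**Example 1** The upper level maximizes $(x,-x)$ subject to $y\le0$. The lower level maximizes $y$ subject to $y\le x$ and $y\le1$. Here $\Gamma=\{0\}$, $L=\Delta=1$ and $p(z)=\min\{x,1\}$. Condition (R) fails, because $\Gamma_0=\{(x,0)\mid x\ge0\}$.

For any $K>0$ and $x>K+1$, the value $(x-K,-x-K)$ is Pareto optimal in $P(K)$. Indeed, a point with at least this value has $x'>1$, so its gap is at least one and its objectives sum to at most $-2K$. Thus every $P(K)$ has Pareto optimal solutions that are infeasible for (1). In contrast,

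$$
\hat p(z)=\min\{x,\ 1+\rho+x\}=x,
$$

and $\hat P(K)$ is exact for all $K>1$.

Now add the constraint $x\le N$ for a positive integer $N$, which makes the region compact. For $K<N$, the first objective of $P(K)$ has a positive maximum, so $P(K)$ is still not exact. The problem $\hat P(K)$ remains exact for all $K>1$.

**Example 2** Let $k\ge2$ be an integer. The upper level maximizes $x_2$ subject to

$$
(k-1)y\le(k-2)x_1,\qquad x_2\le k(x_1-y).
$$

The lower level maximizes $y$ subject to $ky\le(k-1)x_1$. Then $L=1$ and

$$
M=\begin{pmatrix}1-k&0&k&0\\ 2-k&0&k-1&0\\ -k&1&k&0\\ 0&0&1&1\end{pmatrix}.
$$

The second and fourth columns are unit vectors. The minors of order two in the other two columns are $-1,\ k,\ k,\ 1-k,\ 2-k,\ -k$. Hence $\Delta=k$.

The lower level solution is $y=(k-1)x_1/k$. Since $(k-1)^2>k(k-2)$, the first upper level constraint forces $x_1=0$, and so $\Gamma=\{0\}$. The point

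$$
(x_1,x_2,y)=(k-1,\,k,\,k-2),\qquad\hat z=0,\qquad(\lambda,w)=(1,1/k)
$$

is feasible for $\hat P(K)$ and has penalty $1/k$. For $K\le k^2$, its value $k-K/k$ is at least the optimal value $0$ of (1). So no $K\le L\Delta^2$ is exact, whatever $\rho$ is.

**Example 3** Let $k\ge1$ be an integer. The upper level maximizes $y_2$, and the lower level maximizes $-y_1$ subject to $y_2\le ky_1$. Then $\|C'\|=1$, $\Delta_0=k$ and $S(x)=\{0\}$. The point $y=(1,k)$, $(\lambda,w)=(1,0)$ has gap one and value $k-K$. So $P(K)$ is exact for no $K\le\Delta_0\|C'\|$.

Repeating the upper level objective extends Examples 2 and 3 to any $q$.

## 5 Conclusion

Every feasible linear bilevel multiobjective problem, with or without coupling constraints or compactness, has an exact penalized form that is bilinear with disjoint constraints. For integer data and $\rho\ge\nu$, the sharp worst case factor is $L\Delta^2$, and the right-hand sides enter the choice of parameters only through $\rho$. When a weakly Pareto optimal solution exists, the unmodified duality gap is exact precisely under condition (R). Checking that condition becomes $\Pi_2^p$-complete from three upper level objectives on, whereas the modified penalty requires no such check.

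These results concern global solutions. The penalized problem is still nonconvex, and $\Delta$ can be exponential in the input size, so we make no claim about running time.
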